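# A Short Proof of Critical Point Convergence for Partially Majorized Proximal Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a low-rank matrix from incomplete and corrupted data leads to a non-convex, non-smooth problem in two blocks of variables. Wang, Lee, Cheong and Toh attack it with a safeguarded proximal alternating method, PARSuMi, and their main theorem states that every limit point is stationary. Their proof, like the related proofs we know, takes limits in each block separately and combines the results by subdifferential calculus.

This note adds the two block inequalities before taking any limit. The sum compares one full iteration with an arbitrary point. At the current iterate it gives descent, and a single passage to the limit gives both convergence of the values and stationarity. No result of non-smooth analysis is needed. The argument also yields a global quadratic lower bound at each limit point, and it allows the non-strict majorization suggested for PARSuMi.

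## 1 Introduction

In structure from motion, photometric stereo and collaborative filtering, a low-rank matrix must be estimated from some of its entries, a few of which are grossly wrong. Wang et al. (2015) model this task as

$$
\begin{aligned}
\min_{W,E}\quad&\tfrac12\|H\circ(W+E-\widehat W)\|^2\\
\text{s.t.}\quad&\operatorname{rank}(W)\le r,\quad \|E\|_0\le N_0,\quad \|E\|\le K_E,\quad E\in\mathbb R^{m\times n}_\Omega .
\end{aligned}\tag{1}
$$

Here $\Omega$ indexes the observed entries, $\mathbb R^{m\times n}_\Omega$ is the space of matrices supported on $\Omega$, and $\widehat W\in\mathbb R^{m\times n}_\Omega$ holds the data. The weight $H_{ij}$ equals $1$ on $\Omega$ and $\sqrt\epsilon\in(0,1)$ elsewhere. The symbol $\circ$ is the entrywise product and $\|\cdot\|$ is the Frobenius norm.

Their algorithm PARSuMi updates $W$ and $E$ in turn. The solver for $W$ may miss the global minimum, so its output is tested against the exact minimizer of a quadratic majorant, and the better point is kept. Their Theorem 1 analyzes this scheme for a general objective $L(x,y)=f(x)+g(y)+\frac12\|Ax+By-c\|^2$, with $f$ and $g$ only lower semicontinuous.

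We give a short proof of all four parts of that theorem. It rests on one observation: apart from the term $\langle Ax,By\rangle$, the objective is a function of $x$ plus a function of $y$. When the inequalities for the two updates are added, the values of $L$ at the mixed points therefore collapse to $L(x,y)$ and one inner product. From then on, $f$ and $g$ are never handled separately.

Section 2 reviews earlier proofs and identifies the ideas we borrow. Section 3 contains the algorithm, the key inequality and the theorem. Section 4 discusses the hypotheses, and the Appendix derives the theorem from the inequality.

## 2 A survey of results

### 2.1 Limits of subgradients

| Step used in the proof | Attouch et al. (2010) | Wang et al. (2015) | Hien et al. (2023) | This note |
|---|---|---|---|---|
| A separate limit argument for each block | Yes | Yes | Yes | No |
| A preliminary proof that block values converge | Yes | Yes | Yes | No |
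| Fermat's rule and a sum rule | Yes | Yes | Yes | No |
| The formula $\partial L=\partial_xL\times\partial_yL$ | Yes | Yes | Yes | No |
| Closedness of $\partial L$ | Yes | Yes | No | No |

*Table 1. Ingredients of stationarity proofs for block methods with lower semicontinuous terms.*

The standard argument is that of Attouch et al. (2010, Lemma 5 and Proposition 6); see also Bolte et al. (2014). One builds a subgradient of $L$ from the block optimality conditions and shows that it tends to zero. One then proves that the values of $f$ and of $g$ converge along the subsequence, so that closedness of $\partial L$ applies. Wang et al. (2015) run this argument at the safeguard points, which requires a further estimate showing that those points approach the iterates.

### 2.2 Limits of function values

Passing to the limit in the inequality that defines a minimizer is also a known technique. Razaviyayn et al. (2013, Theorems 1 and 2) use it for continuous majorants on convex sets, a setting that excludes (1).

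The shortest argument we know for several lower semicontinuous blocks is that of Hien et al. (2023, Theorem 6), for bounded sequences and without a safeguard step. It takes two limits in each block, one to identify the limiting value and one to obtain blockwise minimality. It then applies the block optimality conditions and the product formula.

For the one-block proximal gradient method, Pauwels (2024, Theorem 4) obtains a global quadratic lower bound at limit points from closedness of the proximal map. Our bound (11) is a two-block counterpart. Like him, we use lower semicontinuity at a limit point to bound the values from below. Related strong forms of stationarity appear in Themelis et al. (2018), Nakayama and Gotoh (2020), Olikier and Waldspurger (2024), and Kume and Yamada (2026).

### 2.3 Five-point inequalities

Combining two half-step inequalities into a comparison with an arbitrary point goes back to the five-point property of Csiszár and Tusnády (1984). It is a convexity-like condition that forces convergence to the global infimum. Léger and Aubin-Frankowski (2023) study it through McCann's cross-difference, and record in their equation (2.15) that separable terms do not affect this quantity. Identity (7) below is an instance of that fact. The convex theory with quadratic coupling is treated by Attouch et al. (2008).

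Our contribution is to use an inequality of this type, with its cross term retained, for the non-convex safeguarded method. In that form it needs no convexity, and it replaces every step in Table 1.

## 3 Partially majorized proximal alternating minimization

Let $\mathcal X,\mathcal Y,\mathcal Z$ be finite-dimensional inner product spaces. Let $f:\mathcal X\to\mathbb R\cup\{\infty\}$ and $g:\mathcal Y\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and not identically $\infty$. Given linear maps $A:\mathcal X\to\mathcal Z$, $B:\mathcal Y\to\mathcal Z$ and $c\in\mathcal Z$, put

$$
L(x,y)=f(x)+g(y)+q(x,y),\qquad q(x,y)=\tfrac12\|Ax+By-c\|^2. \tag{2}
$$

Write $\|u\|_K^2=\langle u,Ku\rangle$. Fix self-adjoint operators $S\succ0$, $T\succ0$ and $M\succeq A^*A+S$, and set $R=M-A^*A$, so that $R\succeq S$. Wang et al. assume the strict inequality $R\succ S$.

### 3.1 Algorithm

At the iterate $(x_k,y_k)$, the merit function for $x$ and its majorant are

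$$
\begin{aligned}
\Phi_k(x)&=L(x,y_k)+\tfrac12\|x-x_k\|_S^2,\\
\widehat L_k(x)&=f(x)+g(y_k)+q(x_k,y_k)+\langle\nabla_xq(x_k,y_k),x-x_k\rangle+\tfrac12\|x-x_k\|_M^2 .
\end{aligned}
$$

Since $q(\cdot,y_k)$ is quadratic with Hessian $A^*A$,

$$
\widehat L_k(x)=L(x,y_k)+\tfrac12\|x-x_k\|_R^2=\Phi_k(x)+\tfrac12\|x-x_k\|_{R-S}^2. \tag{3}
$$

> **Algorithm 1** (Wang et al. 2015, Algorithm 4). Start from $(x_0,y_0)\in\mathcal X\times\mathcal Y$. For $k=0,1,\dots$:
>
> **1a.** Produce a candidate $\tilde x_{k+1}$, usually by trying to minimize $\Phi_k$. Any point is allowed.
>
> **1b.** Take $\hat x_{k+1}\in\operatorname{argmin}\widehat L_k$.
>
> **2.** Put $x_{k+1}=\tilde x_{k+1}$ if $\Phi_k(\tilde x_{k+1})\le\Phi_k(\hat x_{k+1})$, and $x_{k+1}=\hat x_{k+1}$ otherwise.
>
> **3.** Take $y_{k+1}\in\operatorname{argmin}_y\{L(x_{k+1},y)+\frac12\|y-y_k\|_T^2\}$.

The proximal terms are written as in the original theorem and proof; the original listing omits some squares and repeats a factor $\beta_2$ already contained in $T$. As there, the minimizers in Steps 1b and 3 are assumed to exist.

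The additive constant $g(y_k)$ is ignored when Steps 1 and 2 are carried out, which matters only if $g(y_0)=\infty$. Steps 1b, 2 and 3 then make $f(\hat x_{k+1})$, $f(x_{k+1})$ and $g(y_{k+1})$ finite, in that order. Thus $L(x_k,y_k)<\infty$ for $k\ge1$, whatever the starting point.

### 3.2 Comparison with an arbitrary point

Define the nonnegative number

$$
D_k=\tfrac12\|x_{k+1}-x_k\|_S^2+\tfrac12\|\hat x_{k+1}-x_k\|_{R-S}^2+\tfrac12\|y_{k+1}-y_k\|_T^2 .
$$

**Proposition 1.** *If $g(y_k)<\infty$, then for all $(x,y)\in\mathcal X\times\mathcal Y$,*

$$
\boxed{
\begin{aligned}
L(x_{k+1},y_{k+1})+D_k\le{}&L(x,y)+\tfrac12\|x-x_k\|_R^2+\tfrac12\|y-y_k\|_T^2\\
&-\langle A(x-x_{k+1}),B(y-y_k)\rangle .
\end{aligned}}\tag{4}
$$

*Proof.* We may assume $L(x,y)<\infty$, so that every term below is finite. By (3), Step 2 and Step 1b,

$$
\begin{aligned}
L(x_{k+1},y_k)&+\tfrac12\|x_{k+1}-x_k\|_S^2+\tfrac12\|\hat x_{k+1}-x_k\|_{R-S}^2\\
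&\le\widehat L_k(\hat x_{k+1})\le L(x,y_k)+\tfrac12\|x-x_k\|_R^2 .
\end{aligned}\tag{5}
$$

By Step 3,

$$
L(x_{k+1},y_{k+1})+\tfrac12\|y_{k+1}-y_k\|_T^2\le L(x_{k+1},y)+\tfrac12\|y-y_k\|_T^2. \tag{6}
$$

Because $L(x,y)-\langle Ax,By\rangle$ is a function of $x$ plus a function of $y$,

$$
L(x,y_k)+L(x_{k+1},y)-L(x_{k+1},y_k)=L(x,y)-\langle A(x-x_{k+1}),B(y-y_k)\rangle. \tag{7}
$$

Add (5) and (6), and substitute (7). ∎

### 3.3 Convergence to a critical point

We call $\bar z=(\bar x,\bar y)$ *stationary* if $L(\bar z)$ is finite and $L(z)\ge L(\bar z)-o(\|z-\bar z\|)$ as $z\to\bar z$. This is the definition of $0$ being a Fréchet subgradient. The Fréchet subdifferential is contained in the limiting and Clarke subdifferentials (Rockafellar and Wets 1998, Chapter 8), so stationarity gives $0\in\partial L(\bar z)$ under either of those readings.

**Theorem 1.** *The iterates of Algorithm 1 have the following properties.*

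*(a) For each $k\ge0$,*

$$
\Phi_k(\hat x_{k+1})+\tfrac12\|\hat x_{k+1}-x_k\|_{R-S}^2=\widehat L_k(\hat x_{k+1})\le L(x_k,y_k),
\qquad \Phi_k(x_{k+1})\le\Phi_k(\hat x_{k+1}). \tag{8}
$$

*(b) For each $k\ge0$,*

$$
L(x_{k+1},y_{k+1})+\tfrac12\|x_{k+1}-x_k\|_S^2+\tfrac12\|y_{k+1}-y_k\|_T^2\le L(x_k,y_k). \tag{9}
$$

*If $\ell:=\inf_kL(x_k,y_k)>-\infty$, which holds whenever $L$ is bounded below or the iterates have a limit point, then*

$$
\sum_{k=0}^\infty\big(\|x_{k+1}-x_k\|_S^2+\|y_{k+1}-y_k\|_T^2\big)<\infty,\qquad x_{k+1}-x_k\to0,\qquad y_{k+1}-y_k\to0 .
$$

*(c) If $(\bar x,\bar y)$ is a limit point of $\{(x_k,y_k)\}$, then along the whole sequence*

$$
\lim_k L(x_k,y_k)=\lim_k L(x_{k+1},y_k)=\lim_k\widehat L_k(\hat x_{k+1})=L(\bar x,\bar y). \tag{10}
$$

*Under the original assumption $R\succ S$, also $\hat x_{k+1}-x_k\to0$.*

*(d) Every limit point $(\bar x,\bar y)$ is stationary. In fact, for all $(x,y)$,*

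$$
L(\bar x,\bar y)\le L(x,y)+\tfrac12\|x-\bar x\|_R^2+\tfrac12\|y-\bar y\|_T^2-\langle A(x-\bar x),B(y-\bar y)\rangle. \tag{11}
$$

The proof is in the Appendix. Part (a) restates the update rules, part (b) is (4) at the current iterate, and parts (c) and (d) come from the limit of (4).

The proviso $\ell>-\infty$ in (b) is tacit in the original statement. It is automatic for (1), and the summability claim is false without it (Section 4.1). Parts (c) and (d) do not assume it.

## 4 Examples and discussions

### 4.1 The role of the hypotheses

In both examples, $\mathcal X=\mathcal Y=\mathbb R$, $q=g=0$ and $S=T=1$.

*Summability needs a lower bound.* Take $f(x)=-x$ and $M=2$. If Step 1a is solved exactly, then $x_{k+1}=x_k+1$ for every $k$.

*The last claim of (c) needs strictness.* Take $M=1$, $f(0)=0$, $f(1)=-\frac12$ and $f=\infty$ elsewhere. When $x_k=0$, both $0$ and $1$ minimize $\Phi_k=\widehat L_k$. Choosing $\tilde x_{k+1}=0$ and $\hat x_{k+1}=1$ keeps $x_k=0$ and $\hat x_{k+1}-x_k=1$ forever. The original proof of (d) relies on $\hat x_{k+1}-x_k\to0$, whereas ours does not.

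### 4.2 Application to PARSuMi

For problem (1), let $f$ and $g$ be the indicator functions of the closed constraint sets for $W$ and $E$. PARSuMi is Algorithm 1 with

$$
AW=H\circ W,\quad BE=E,\quad c=\widehat W,\quad S=\beta_1A^*A,\quad T=\beta_2I,\quad (MW)_{ij}=u_iv_jW_{ij},
$$

where $\beta_1,\beta_2>0$ and $u_iv_j\ge(1+\beta_1)H_{ij}^2$. The last condition says exactly that $R\succeq S$.

Wang et al. suggest $u_i=\sqrt{1+\beta_1}\max_jH_{ij}$ and $v_j=\sqrt{1+\beta_1}\max_iH_{ij}$. These weights give equality at every observed entry, so $R\succ S$ fails for them. Theorem 1 covers them unchanged.

For $k\ge1$ we have $\|E_k\|\le K_E$, and (9) gives

$$
\sqrt\epsilon\,\|W_k\|\le\|H\circ W_k\|\le\sqrt{2L(W_1,E_1)}+K_E+\|\widehat W\| .
$$

Hence the PARSuMi iterates have limit points, and each of them is stationary for (1).

## 5 Conclusion

The convergence theorem for PARSuMi follows from one inequality and one passage to the limit. Adding the block inequalities first removes the blockwise limits and all subdifferential calculus, and it gives the stronger conclusion (11) under a weaker condition on the majorant. Like the original, the theorem concerns limit points and does not assert convergence of the whole sequence of iterates.

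## A Appendix

### A.1 Proof of Theorem 1

If $g(y_0)=\infty$, then (8) and (9) are trivial at $k=0$. We therefore consider only indices with $g(y_k)<\infty$, which include all $k\ge1$.

**(a)** The equality is (3). The first inequality is Step 1b, since $\widehat L_k(x_k)=L(x_k,y_k)$. The second is Step 2.

**(b)** Taking $(x,y)=(x_k,y_k)$ in (4) gives

$$
L(x_{k+1},y_{k+1})+D_k\le L(x_k,y_k).
$$

So (9) holds and $L(x_k,y_k)\downarrow\ell<\infty$. If $\ell>-\infty$, telescoping gives $\sum_kD_k<\infty$. The remaining claims follow because $S,T\succ0$.

**(c) and (d)** Let $(x_{k'},y_{k'})\to(\bar x,\bar y)$. Lower semicontinuity of $L$ gives $\ell\ge L(\bar x,\bar y)>-\infty$. Hence $D_k\to0$. In particular $x_{k'+1}\to\bar x$, and $\hat x_{k+1}-x_k\to0$ if $R\succ S$.

Fix $(x,y)$ and let $k=k'\to\infty$ in (4):

$$
L(\bar x,\bar y)\le\ell\le L(x,y)+\tfrac12\|x-\bar x\|_R^2+\tfrac12\|y-\bar y\|_T^2-\langle A(x-\bar x),B(y-\bar y)\rangle .
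$$

This proves (11). Its last three terms are $O(\|x-\bar x\|^2+\|y-\bar y\|^2)$, so $(\bar x,\bar y)$ is stationary.

Taking $(x,y)=(\bar x,\bar y)$ in the same display gives $\ell=L(\bar x,\bar y)$. Finally, Step 3 and (8) give

$$
L(x_{k+1},y_{k+1})\le L(x_{k+1},y_k)\le\widehat L_k(\hat x_{k+1})\le L(x_k,y_k).
$$

Both ends tend to $\ell$, which proves (10). ∎
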